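# Is Bayes–Sard Cubature Robust to the Length-Scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes–Sard cubature was introduced to cure the sensitivity of Bayesian cubature to the kernel length-scale. This paper asks whether the cure works at every length-scale. For Matérn kernels and $n$ independent nodes in dimension $d$, we determine the almost sure limit of the error, uniformly over the length-scale. The method is consistent at all length-scales if and only if the nodes are uniformly distributed and the density of the integration measure is one of the exactly integrated functions. In particular, on a Monte Carlo sample from a non-uniform density, normalised Bayesian cubature converges when the length-scale is much longer or much shorter than the node spacing, but has the wrong limit when the two are comparable. For the uniform distribution on a hypercube consistency survives. However, when $d\ge3$ a boundary effect makes the error at the worst length-scale of exact order $n^{-1/d}$, which is slower than Monte Carlo. The credible intervals of the method detect neither failure.

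## 1 Introduction

This paper concerns the approximation of $I(f):=\int_D f\,\mathrm d\nu$, where $D\subset\mathbb R^d$, from the values of $f$ at $n$ random nodes. *Bayesian cubature* (BC) [1, 10] integrates a kernel interpolant of the data. It breaks down when the kernel length-scale $\ell$ is too short, because the interpolant then falls to zero between the nodes.

Karvonen, Oates and Särkkä [4] proposed *Bayes–Sard cubature* (BSC), which is constrained to be exact on a finite-dimensional space $\pi$. Its main practical attraction is robustness to the choice of $\ell$. The evidence for this consists of experiments [4, 5] and two limiting cases. For fixed $\ell$ the method converges. For $\ell\to0$, with $\pi$ the constants, its weights tend to $1/n$, so that on a sample from $\nu$ it becomes Monte Carlo. It is natural to ask what happens in between. *Is BSC consistent however the length-scale is chosen and, if so, is it always as accurate as Monte Carlo?*

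Existing theory does not reach this question. Convergence results that let the length-scale vary typically confine it to a compact subset of $(0,\infty)$ [14, 15], as does the optimal rate for random nodes in [8, Thm. 5.7]. The closest work on shrinking length-scales is that of Sanz-Alonso [12], who finds the order of the Matérn interpolation error on periodic quasi-uniform designs in terms of the ratio of spacing to length-scale. Mu, Xiong and Shen [9] show that ridge regression with product exponential kernels on grids can be made consistent exactly when $n\ell^d\to\infty$. Both results say that the *function* is not recovered when $\ell$ is comparable to the spacing. They do not decide whether an exactness constraint rescues the *integral*, which depends on cancellation in the error and not on its size.

This paper shows that the answer to both parts of the question is in general negative. Our contributions are (i) a formula for the limiting error of BSC, valid uniformly in $\ell$; (ii) a necessary and sufficient condition for consistency at all length-scales; (iii) the exact asymptotics of the error at the worst length-scale on the hypercube; and (iv) a proof that the credible intervals miss the integral in both types of failure.

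The proofs borrow local Poisson approximation from geometric probability [11] and the conjugation method of Combes and Thomas [3]. The appearance of a new term at a critical scale is reminiscent of homogenisation in perforated domains [2].

## 2 Methods

This section states the results. Proofs are deferred to the supplementary material unless they are short.

### 2.1 Setting

Let $D$ be the closure of a bounded connected open set. The measure $\nu$ has density $\rho$, and the nodes $x_1,x_2,\dots$ are independent with density $q$. Both probability densities vanish outside $D$ and are bounded above and away from zero on $D$. They need not be continuous. A function on $D$ is called *smooth* if it extends to an element of $C_c^\infty(\mathbb R^d)$. We fix a space $\pi$ of smooth functions, of dimension $Q<\infty$.

With $\hat\varphi(\xi)=\int\varphi(x)e^{-\mathrm i\xi\cdot x}\mathrm dx$, let $\varphi$ be an isotropic or a product Matérn function:
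$$\hat\varphi(\xi)=(1+|\xi|^2)^{-\alpha},\ \ \alpha>d/2,\qquad\text{or}\qquad\hat\varphi(\xi)=\prod_{j=1}^d(1+\xi_j^2)^{-\alpha},\ \ \alpha>1/2 .$$
Then $\varphi$ is continuous, $\int\varphi=1$ and $0<\varphi(x)\le Ce^{-|x|/2}$. Write $\varphi_0=\varphi(0)$. The kernel with length-scale $\ell>0$ is $\varphi_\ell(x-y)$, where $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$. This choice of amplitude has no effect on the weights.

Let $X=\{x_1,\dots,x_n\}$, let $K$ be the kernel matrix and let $k_\nu=\varphi_\ell*\rho$ be the kernel mean. Writing $f_X$ for the vector of values of $f$ on $X$, put
$$\langle f,h\rangle_X:=f_X^\top K^{-1}h_X .$$
The Bayes–Sard estimate of [4] is
$$\mu_{n,\ell}(f)=\langle f,k_\nu+p_*\rangle_X, \tag{1}$$
where $p_*\in\pi$ is determined by requiring $\mu_{n,\ell}=I$ on $\pi$. Almost surely this is well defined for all large $n$, since the law of large numbers makes $X$ eventually $\pi$-unisolvent. Among rules on $X$ that are exact on $\pi$, the rule (1) has the least worst-case error in the reproducing kernel Hilbert space (RKHS). That error is the posterior standard deviation $\sigma_{n,\ell}$.

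### 2.2 The Recovered Fraction

Let $H$ be the RKHS on $\mathbb R^d$ for $\ell=1$. For a countable set $Y$, let $S_Y$ be the orthogonal projection in $H$ onto the closed span of $\{\varphi(\cdot-y):y\in Y\}$. The Gaussian process posterior covariance given values on $Y$ is
$$c_Y(x,y)=\big\langle(\mathrm{Id}-S_Y)\varphi(\cdot-x),\varphi(\cdot-y)\big\rangle_H .$$

**Definition 2.1 (Recovered fraction).** Let $\eta_s$ be a Poisson process of intensity $s$ on $\mathbb R^d$. The *recovered fraction* is
$$\theta(s):=1-\mathbb E\int_{\mathbb R^d}c_{\eta_s}(0,y)\,\mathrm dy .$$

This is the mean height of the kernel interpolant of the constant $1$ at Poisson nodes. The results below rest on the following property.

**Proposition 2.2.** *The function $\theta$ is continuously differentiable on $[0,\infty)$, and for $s>0$*
$$\theta(s)=\frac{s}{s+g(s)},$$
*where $g$ is positive and strictly decreasing, with $g(0+)=\varphi_0$.*

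We also write $\psi(s):=1/\theta(s)-1=g(s)/s$.

### 2.3 Convergence Results

For $t>0$, let $\Pi_t$ be the orthogonal projection onto $\pi$ in $L^2(D,\theta(tq(x))\,\mathrm dx)$, and define
$$B_t(f):=-\int_D(f-\Pi_tf)\,\big(1-\theta(tq)\big)\,\rho\,\mathrm dx . \tag{2}$$

**Theorem 2.3 (Limiting error).** *For every smooth $f$, almost surely,*
$$\sup_{0<\ell\le1}\big|\mu_{n,\ell}(f)-I(f)-B_{n\ell^d}(f)\big|\longrightarrow0 .$$

Because of the supremum, the theorem also covers length-scales selected from the data. Since $B_t(f)=O(1/t)$ as $t\to\infty$, any selection in $(0,1]$ with $n\ell^d\to\infty$ is consistent. The next theorem says when this restriction can be dropped.

**Theorem 2.4 (Characterisation of robustness).** *The following are equivalent.*

*(a) For every smooth $f$, $\sup_{0<\ell\le1}|\mu_{n,\ell}(f)-I(f)|\to0$ almost surely.*

*(b) For every smooth $f$ and every $t>0$, $\mu_{n,\ell}(f)\to I(f)$ in probability along $\ell=(t/n)^{1/d}$.*

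*(c) Up to null sets, $q$ is constant on $D$ and $\rho\in\pi$.*

Thus no fixed finite-dimensional space makes the method robust on non-uniform nodes. On uniform nodes, the function that has to be integrated exactly is the density.

### 2.4 Normalised Bayesian Cubature

The failure is easiest to see for the method that interpolates between kernel cubature and Monte Carlo.

**Corollary 2.5.** *Let $q=\rho$ and let $\pi$ be the constants. The following hold almost surely for each smooth $f$.*

*(i) If $\ell_n\le1$ and $n\ell_n^d$ tends to $0$ or to $\infty$, then $\mu_{n,\ell_n}(f)\to I(f)$.*

*(ii) If $n\ell_n^d\to t\in(0,\infty)$, then $\mu_{n,\ell_n}(f)\to\int_Df\rho_t$, where $\rho_t=(\rho+m_t)\,\theta(t\rho)$ and the constant $m_t$ makes $\int_D\rho_t=1$.*

*If $\nu$ is not uniform, then $\rho_t\ne\rho$ for every $t\in(0,\infty)$. More precisely, there is a level $r_t$ such that $\rho_t>\rho$ where $\rho>r_t$ and $\rho_t<\rho$ where $\rho<r_t$.*

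*Proof.* Eqn. (2) gives $B_t(f)=\int_Df(\rho_t-\rho)$ with $m_t=\int_D\rho(1-\theta(t\rho))\big/\int_D\theta(t\rho)$. By Prop. 2.2, $\rho_t$ is continuous in $t$ and tends uniformly to $\rho$ as $t\to0$ or $t\to\infty$. Hence (i) and (ii) follow from Thm. 2.3. Moreover,
$$\frac{\rho_t}{\rho}=\frac{t\rho+tm_t}{t\rho+g(t\rho)} .$$
As $g$ is strictly decreasing, this ratio is not almost everywhere $1$ when $\nu$ is not uniform. Both densities have unit mass, so the ratio takes values on both sides of $1$. Define $r_t$ by $g(tr_t)=tm_t$. ∎

A moderately misspecified length-scale is therefore worse than a grossly misspecified one.

### 2.5 Uniform Nodes on the Hypercube

We turn to the standard case in which condition (c) holds. Define
$$\kappa:=\int_{\mathbb R^d}\max(y_1,0)\,\frac{\varphi(y)^2}{\varphi_0(\varphi_0+\varphi(y))}\,\mathrm dy>0 .$$

**Theorem 2.6 (Exact rate at the worst length-scale).** *Let $d\ge3$ and $D=[0,1]^d$. Suppose that $\rho=q=1$ on $D$ and that $\pi$ contains the constants. Let $\Pi$ be the $L^2(D)$ projection onto $\pi$. There is a continuous function $\beta$ on $(0,\infty)$, depending only on $\varphi$, with*
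$$\beta(t)\sim-\kappa\,t^{1+1/d}\quad(t\to0),\qquad\beta(t)\to0\quad(t\to\infty),$$
*such that for every smooth $f$, almost surely,*
$$\sup_{0<\ell\le1}\Big|n^{1/d}\big(\mu_{n,\ell}(f)-I(f)\big)-\beta(n\ell^d)\int_{\partial D}(f-\Pi f)\,\mathrm dS\Big|\longrightarrow0 .$$
*In particular, $\beta_*:=\max|\beta|$ is positive and finite, and*
$$n^{1/d}\sup_{0<\ell\le1}|\mu_{n,\ell}(f)-I(f)|\longrightarrow\beta_*\,\Big|\int_{\partial D}(f-\Pi f)\,\mathrm dS\Big| .$$

The exponent $1/d$ does not improve with the smoothness of the kernel or of the integrand.

## 3 Illustrative Results

This section draws out the consequence for uncertainty quantification and gives two examples. The numbers are obtained from closed forms, not from simulation.

### 3.1 On the Credible Intervals

In [4] the amplitude is marginalised. This gives a Student posterior with $n$ degrees of freedom, centre $\mu_{n,\ell}(f)$ and squared scale
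$$\varsigma_n^2=n^{-1}\langle f,f\rangle_X\,\sigma_{n,\ell}^2 .$$

**Corollary 3.1.** *Fix $t>0$ and a smooth $f$, and let $\ell=(t/n)^{1/d}$. Then $\varsigma_n=O(n^{-1/2})$ almost surely. Suppose that $B_t(f)\neq0$, or that Thm. 2.6 applies and $\beta(t)\int_{\partial D}(f-\Pi f)\,\mathrm dS\ne0$. Then, almost surely, the central credible interval of any fixed level contains $I(f)$ for only finitely many $n$.*

### 3.2 A One-Dimensional Toy Example

Let $d=1$ and $\varphi(x)=e^{-|x|}/2$. On a gap of length $r$ between nodes, the interpolant of $1$ solves $u''=u$ and has integral $2\tanh(r/2)$. This calculation is familiar from the theory of magnitude [7]. Averaging over the exponentially distributed gaps gives
$$\theta(s)=2s^2\int_0^\infty\tanh(r/2)\,e^{-sr}\,\mathrm dr .$$
In particular, $\theta(1/2)=2\arctan1-1\approx0.571$ and $\theta(2)=12-16\log2\approx0.910$.

Let $\rho=q$ equal $2/5$ on $[0,\frac12]$ and $8/5$ on $(\frac12,1]$. The left half has mass $0.2$. With $\ell=n^{-1/2}$ or $\ell=n^{-2}$, normalised Bayesian cubature converges to the correct measure. With $\ell=5/(4n)$ it converges to a measure that gives the left half mass approximately $0.175$.

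### 3.3 A High-Dimensional Example

The zero coupon bond experiment of [4] uses uniform random nodes on $[0,1]^d$, a product Matérn kernel and the polynomials of degree at most one. By Thm. 2.4, this configuration is consistent at all length-scales for smooth integrands.

Now apply it to $f(x)=x_1^2$. Then $f-\Pi f=x_1^2-x_1+\frac16$, whose boundary integral is $\frac13$. For $d\ge3$ the error at the worst length-scale is therefore asymptotic to $\frac13\beta_*n^{-1/d}$. The plain average of the same function values has error of order $n^{-1/2}$.

## 4 Conclusion

This paper determined when Bayes–Sard cubature on independent nodes is robust to a short length-scale. The exactness constraint restores the total mass that the interpolant loses between nodes, but it does not in general return that mass to the right place. The result is a bias of order one on non-uniform nodes, and a boundary bias of order $n^{-1/d}$ for the uniform distribution on a hypercube.

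Three matters are left open. The proofs do not cover the Gaussian kernel, the sign of $\beta(t)$ is determined only for small $t$, and we do not know for which integrands empirical Bayes selects a length-scale of order $n^{-1/d}$.

---

# Supplementary Material

## A Proof of Results in the Main Text

The positive constants $C$ and $a$ may change from line to line. They never depend on $n$, $\ell$, an intensity or a point set unless this is stated. The $L^k$ norm of a random variable is written $\|\cdot\|_{L^k}$.

### A.1 Results on the Regression Model

The first lemma is a Combes–Thomas estimate [3], for which no novelty is claimed. See [13] for related decay estimates.

**Lemma A.1.** *For every countable $Y$,*
$$|c_Y(x,y)|\le3e^{-a|x-y|}\,c_Y(x,x)^{1/2}c_Y(y,y)^{1/2}.$$

*Proof.* By taking limits we may assume that $Y$ is finite, and we may assume $x,y\notin Y$. For $u\in\mathbb R^d$ and finite signed measures $\lambda,\lambda'$, put
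$$A_u(\lambda,\lambda')=\iint e^{u\cdot(z-z')}\varphi(z-z')\,\mathrm d\lambda(z)\,\mathrm d\lambda'(z'),\qquad\|\lambda\|^2=A_0(\lambda,\lambda).$$
For small $u$, the Fourier transform of $e^{u\cdot z}\varphi(z)$ is $\hat\varphi(\xi+\mathrm iu)$. We have $\big|2\mathrm i\xi\cdot u-|u|^2\big|\le(|u|+|u|^2)(1+|\xi|^2)$, and likewise in each coordinate. So there is $a>0$ with $|\hat\varphi(\xi+\mathrm iu)-\hat\varphi(\xi)|\le\frac12\hat\varphi(\xi)$ for all $\xi$ and $|u|\le a$. Hence
$$|A_u(\lambda,\lambda')-A_0(\lambda,\lambda')|\le\tfrac12\|\lambda\|\|\lambda'\| .$$

Let $\lambda_y$ be the measure, equal to $\delta_y$ plus a measure on $Y$, for which $\varphi*\lambda_y=c_Y(\cdot,y)$. Then $\|\lambda_y\|^2=c_Y(y,y)$. Put $\mathrm d\lambda(z)=e^{u\cdot(z-y)}\mathrm d\lambda_y(z)$, so that
$$A_u(\delta_z,\lambda)=e^{u\cdot(z-y)}c_Y(z,y).$$
This vanishes for $z\in Y$. Therefore $\frac12\|\lambda\|^2\le A_u(\lambda,\lambda)=c_Y(y,y)$, and
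$$e^{u\cdot(x-y)}|c_Y(x,y)|=|A_u(\lambda_x,\lambda)|\le\tfrac32\sqrt2\;c_Y(x,x)^{1/2}c_Y(y,y)^{1/2}.$$
Take $u$ of length $a$ in the direction of $x-y$. ∎

Write $\Gamma_Y(x,y)=\varphi(x-y)-c_Y(x,y)$, and let $\Delta_z$ denote the change in a functional when $z$ is added to the point set. Let $u_z=c_Y(\cdot,z)/c_Y(z,z)^{1/2}$, with $u_z=0$ if the denominator vanishes. Then $S_{Y\cup\{z\}}-S_Y$ is the projection onto $u_z$, so $\Delta_z\Gamma_Y(x,y)=u_z(x)u_z(y)$. Lemma A.1 gives
$$|c_Y(x,y)|+|\Gamma_Y(x,y)|+|u_x(y)|+|\langle u_x,u_y\rangle_H|\le Ce^{-a|x-y|}. \tag{A1}$$
For $j\le3$ it follows that
$$|\Delta_{z_1}\cdots\Delta_{z_j}\Gamma_Y(x,y)|\le C\prod_{i=1}^je^{-a|x-z_i|-a|y-z_i|}. \tag{A2}$$
Indeed, for each $i$ the iterated difference is a signed sum of $2^{j-1}$ first differences in $z_i$. Taking the geometric mean of the resulting $j$ bounds gives (A2).

For a bounded intensity function $\tau$, let $\eta_\tau$ be the Poisson process and $\bar\Gamma_\tau=\mathbb E\,\Gamma_{\eta_\tau}$. Obtain $\eta_\tau$ and $\eta_{\tau'}$ by adding points, one at a time, to $\eta_{\min(\tau,\tau')}$. Then (A2) yields
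$$|\bar\Gamma_\tau(x,y)-\bar\Gamma_{\tau'}(x,y)|\le C\int|\tau-\tau'|(z)\,e^{-a|x-z|-a|y-z|}\,\mathrm dz. \tag{A3}$$
For constant intensity, $\int\bar\Gamma_s(x,y)\,\mathrm dy=\theta(s)$.

We use two standard facts about Poisson processes [6, Chs. 18–19]. The first is that, for a bounded functional $Z$ and a bounded set $U$,
$$\frac{\mathrm d}{\mathrm ds}\mathbb EZ(\eta_s\cap U)=\int_U\mathbb E\Delta_zZ(\eta_s\cap U)\,\mathrm dz .$$
Exhausting $U$ by bounded sets, with (A2) as domination, gives for every Borel set $U$ and $j\le3$
$$\frac{\mathrm d^j}{\mathrm ds^j}\bar\Gamma_{s1_U}(x,y)=\int_{U^j}\mathbb E\,\Delta_{z_1}\cdots\Delta_{z_j}\Gamma_{\eta_s\cap U}(x,y)\,\mathrm dz. \tag{A4}$$

The second is that, for square-integrable $Z=Z(\eta_s)$,
$$\operatorname{Var}Z=\sum_{j\ge1}v_j,\qquad v_j=\frac{s^j}{j!}\int(\mathbb E\Delta_{z_1}\cdots\Delta_{z_j}Z)^2\,\mathrm dz .$$
Applying this to $\Delta_zZ$ gives $s\int\mathbb E(\Delta_zZ)^2\mathrm dz=\sum_{j\ge1}jv_j$ and $s\int\operatorname{Var}(\Delta_zZ)\,\mathrm dz=\sum_{j\ge2}jv_j$. When these are finite, we obtain the sharpened Poincaré inequality
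$$\operatorname{Var}Z\le s\int\Big(\mathbb E\|\Delta_zZ\|^2-\tfrac12\operatorname{Var}\Delta_zZ\Big)\mathrm dz. \tag{A5}$$
Summing over coordinates extends (A5) to $H$-valued $Z$, with $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|_H^2$.

**Proof of Proposition 2.2.** Take $Y=\eta_s$ and put $V_z=(\int u_z)\,u_z\in H$. By (A4) and stationarity,
$$\theta'(s)=\mathbb E\iint u_z(0)u_z(y)\,\mathrm dz\,\mathrm dy=\mathbb E\Big(\int u_0\Big)^2=\mathbb E\|V_0\|_H^2 .$$
Thus $\theta(0)=0$, $\theta'(0)=1/\varphi_0$ and $\theta'\ge0$. In particular $\theta(s)>0$ for $s>0$.

Let $U$ be a cube whose side tends to infinity. Put $h=\varphi*1_U\in H$ and $Z=S_Yh$. Then $\Delta_zZ=(\int_Uu_z)\,u_z$, and (A1) gives
$$\|V_z\|_H\le C,\qquad\|\Delta_zZ-1_U(z)V_z\|_H\le Ce^{-a\operatorname{dist}(z,\partial U)} .$$
Translations are isometries of $H$, so
$$\frac1{|U|}\int\mathbb E\|\Delta_zZ\|_H^2\,\mathrm dz\to\theta'(s),\qquad\frac1{|U|}\int\operatorname{Var}\Delta_zZ\,\mathrm dz\to\operatorname{Var}V_0 .$$
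Since $\|Z\|_H^2=\iint_{U^2}\Gamma_Y$ and $\|h-Z\|_H^2=\iint_{U^2}c_Y$, we also have
$$\mathbb E\|Z\|_H^2/|U|\to\theta(s),\qquad\mathbb E\|h-Z\|_H^2/|U|\to1-\theta(s).$$

We next show that $\theta<1$. By (A1) and the Schur test, the Gram kernel $\langle u_z,u_{z'}\rangle_H$ defines a bounded operator on $L^2(\mathbb R^d)$. Equivalently, $\int\langle u_z,v\rangle_H^2\,\mathrm dz\le C\|v\|_H^2$ for all $v\in H$. Take $v=h-Z$, for which $|\langle u_z,v\rangle_H|=\|\Delta_zZ\|_H$. The limits above give $\theta'\le C(1-\theta)$, whence $1-\theta(s)\ge e^{-Cs}$. Thus $g=s(1-\theta)/\theta$ is positive, and $g(0+)=\varphi_0$.

For monotonicity, write $\bar\Gamma_s(x,y)=\gamma(x-y)$, so that $\mathbb EZ=\gamma*1_U$. Both $\gamma$ and $\varphi-\gamma$ are integrable and positive semidefinite. Hence $0\le\hat\gamma\le\hat\varphi$, and $\hat\gamma^2/\hat\varphi$ is bounded and continuous, with value $\theta(s)^2$ at the origin. The Fejér kernel is an approximate identity, so
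$$\frac{\|\mathbb EZ\|_H^2}{|U|}=\int\frac{\hat\gamma^2}{\hat\varphi}\,\frac{|\hat1_U|^2}{(2\pi)^d|U|}\,\mathrm d\xi\to\theta(s)^2 .$$
Dividing (A5) by $|U|$ now gives
$$\theta-\theta^2\le s\theta'-\tfrac s2\operatorname{Var}V_0 .$$

Suppose that $\operatorname{Var}V_0=0$. Then $V_0$ is a fixed continuous function that almost surely vanishes on $\eta_s$, so it is zero. This forces $\theta'(s)=0$ and $\theta-\theta^2\le0$, contradicting $0<\theta<1$. Therefore
$$g'=\frac{\theta-\theta^2-s\theta'}{\theta^2}<0 .\qquad∎$$

### A.2 Uniformity in the Length-Scale

From now on $t=n\ell^d$. For functions $h$ and finite signed measures $\lambda$, write
$$\|h\|_\ell^2=(2\pi)^{-d}\int\frac{|\hat h(\xi)|^2}{\hat\varphi(\ell\xi)}\,\mathrm d\xi,\qquad\|\lambda\|_{\ell,*}^2=(2\pi)^{-d}\int|\hat\lambda(\xi)|^2\hat\varphi(\ell\xi)\,\mathrm d\xi$$
for the RKHS norm and its dual. The first is non-decreasing in $\ell$ and the second is non-increasing. We identify a weight vector $w$ with a measure on $X$, so that its worst-case error is $\|\nu-w\|_{\ell,*}$.

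Fix $C_c^\infty$ extensions of $f$ and of a basis of $\pi$. Define the grid
$$\mathcal G_n=\Big(\{n^{-6/d}(1+n^{-8})^j:j\ge0\}\cup\{(j/n)^{1/d}:j\ge1\}\Big)\cap(0,1],$$
where $j$ is an integer. Its size is polynomial in $n$.

**Lemma A.2.** *Let $\Phi$ be continuous on $(0,\infty)$ with finite limits at both ends, and let $0<b_n=o(n)$. If $b_n(\mu_{n,\ell}(f)-I(f))-\Phi(t)\to0$ almost surely, uniformly over $\ell\in\mathcal G_n$, then the same holds uniformly over $\ell\in(0,1]$.*

*Proof.* Let $w_\ell$ be the Bayes–Sard weights, $P$ the $n\times Q$ Vandermonde matrix and $p_\nu$ the column vector of integrals of the basis. Almost surely $P^\top P/n$ has a positive definite limit. Hence $w_0=P(P^\top P)^{-1}p_\nu$ is eventually defined, is exact on $\pi$ and satisfies $\|w_0\|_1\le C$.

Suppose first that $\ell\le n^{-6/d}$. The probability that two nodes lie within $n^{-5/d}$ of each other is $O(n^{-3})$, so almost surely this eventually never happens. Multiply $K$ and $k:=(k_\nu)_X$ by $\ell^d/\varphi_0$, which does not change the weights. Then $\|K-\mathrm{Id}\|\le Cne^{-n^{1/d}/2}$ and $\|k\|_2\le Cn^{-11/2}$. The formula
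$$w_\ell=K^{-1}k+K^{-1}P(P^\top K^{-1}P)^{-1}(p_\nu-P^\top K^{-1}k)$$
gives $\|w_\ell-w_0\|_1=O(n^{-5})$. So $\mu_{n,\ell}(f)$ is within $O(n^{-5})$ of its value at the grid point $n^{-6/d}$.

Otherwise, choose $\ell'\in\mathcal G_n$ with $\ell'\le\ell\le(1+n^{-8})\ell'$. The squared dual norms at $\ell$ and $\ell'$ agree up to a factor $1+Cn^{-8}$. The vectors $w_\ell$ and $w_{\ell'}$ minimise the respective distances to $\nu$ over the same affine set, which contains $w_0$. By Pythagoras,
$$\|w_\ell-w_{\ell'}\|_{\ell',*}^2=\|\nu-w_\ell\|_{\ell',*}^2-\|\nu-w_{\ell'}\|_{\ell',*}^2\le Cn^{-8}\|\nu-w_0\|_{\ell',*}^2\le Cn^{-8}(\ell')^{-d}\le Cn^{-2}.$$
Since $\|f\|_{\ell'}\le C$, we get $|\mu_{n,\ell}(f)-\mu_{n,\ell'}(f)|\le C/n$.

In both cases $\Phi(t)$ changes by $o(1)$ uniformly, because $\Phi(0+)$ exists and $\Phi\circ\exp$ is uniformly continuous. ∎

For bounded $F,G$ and finite $Y$, define
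$$T_Y(F,G)=\ell^d\iint F(\ell x)\,\Gamma_Y(x,y)\,G(\ell y)\,\mathrm dx\,\mathrm dy .$$
A change of variables gives
$$\langle\varphi_\ell*F,\varphi_\ell*G\rangle_X=T_{X/\ell}(F,G). \tag{A6}$$
Let $\tau(z)=t\,q(\ell z)$, which has total mass $n$, and put $\bar T=\mathbb E\,T_{\eta_\tau}$.

We need a moment bound. If a Poisson process has total intensity $M\in[1,\infty)$ and $|\Delta_zZ|\le\delta$ always, then for each $k\ge2$
$$\|Z-\mathbb EZ\|_{L^k}\le C_k\,\delta\sqrt M. \tag{A7}$$
To see this, condition on the number $N$ of points. McDiarmid's inequality bounds the conditional $L^k$ norm of $Z-\mathbb E[Z\mid N]$ by $C_k\delta\sqrt N$. Also, $\mathbb E[Z\mid N]$ is $\delta$-Lipschitz in $N$, and $\|N-M\|_{L^k}\le C_k\sqrt M$.

As a first application, let $t\ge1$ and let $J$ be a cube with side in $[1,2]$. Put
$$Z_J=\Big\|\varphi*1_J-t^{-1}\sum_{z\in\eta_t\cap J}\varphi(\cdot-z)\Big\|_H .$$
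Then $\mathbb EZ_J^2=\varphi_0|J|/t$ and $|\Delta_zZ_J|\le\sqrt{\varphi_0}/t$. Moreover, $\iint_{J^2}c_Y$ is the squared distance from $\varphi*1_J$ to the range of $S_Y$. Therefore
$$\|Z_J\|_{L^k}\le C_kt^{-1/2},\qquad\iint_{J^2}c_Y\le Z_J^2\quad\text{whenever }Y\supset\eta_t\cap J. \tag{A8}$$

**Lemma A.3.** *Let $F$ and $G$ be deterministic and uniformly bounded, possibly depending on $\ell$, and let $\varepsilon>0$. Almost surely, for all large $n$ and all $\ell\in\mathcal G_n$,*
$$|T_{X/\ell}(F,G)-\bar T(F,G)|\le t\,n^{-1/2+\varepsilon}.$$
*If $q=G=1_{[0,1]^d}$, the factor $t$ can be replaced by $\min(t,1)$.*

*Proof.* Write $\eta=\eta_\tau$. By (A2), $|\Delta_zT_Y|\le C\ell^d$. Hence (A7) gives $\|T_\eta-\bar T\|_{L^k}\le C_k\,t\,n^{-1/2}$.

For the second assertion let $t\ge1$. Partition $[0,1/\ell]^d$ into at most $\ell^{-d}$ congruent cubes $J$ with side in $[1,2]$. Let $J^+$ be the $r$-neighbourhood of $J$, where $r$ is a large multiple of $\log n$, and put
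$$R_J=\int_{J^+}\int_JF(\ell x)\,c_{\eta\cap J^+}(x,y)\,\mathrm dy\,\mathrm dx .$$
By (A1) and (A2), $T_\eta+\ell^d\sum_JR_J$ differs from a deterministic number by at most $C(1+\#\eta)n^{-2}$.

As positive semidefinite kernels $c_Y\le\varphi$, and $\hat\varphi\le1$. So Cauchy–Schwarz and (A8) give $|R_J|\le C|J^+|^{1/2}Z_J$. The cubes split into $O(r^d)$ classes, within each of which the sets $J^+$ are disjoint and the $R_J$ are independent. The Marcinkiewicz–Zygmund inequality, applied in each class, yields
$$\|T_\eta-\bar T\|_{L^k}\le C_k\,\ell^d\,r^d\,\ell^{-d/2}\,r^{d/2}\,t^{-1/2}+C_kn^{-1}\le C_k(\log n)^{3d/2}n^{-1/2}.$$

Finally, $X/\ell$ has the law of $\eta$ conditioned on $\#\eta=n$, an event of probability at least $n^{-1/2}/C$. By Markov's inequality with $k$ large, each claimed bound therefore fails at a given $\ell$ with probability smaller than any prescribed power of $1/n$. A union bound over $\mathcal G_n$ and the Borel–Cantelli lemma finish the proof. ∎

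### A.3 Results on Cubature

For a smooth $f$, define $F$ by $\hat F=\hat f/\hat\varphi(\ell\,\cdot)$, so that $f=\varphi_\ell*F$. The function $1/\hat\varphi$ is smooth and even, equals $1$ at the origin and has polynomially bounded derivatives. Hence $F-f=O(\ell^2)$ in every Schwartz seminorm, for $\ell\le1$.

Let $p^f$ be the orthogonal projection of $f$ onto $\pi$ for the form $\langle\cdot,\cdot\rangle_X$. By (1) and exactness,
$$\mu_{n,\ell}(f)-I(f)=\langle f-p^f,k_\nu+p\rangle_X-I(f-p^f)\qquad\text{for every }p\in\pi. \tag{A9}$$

**Proof of Theorem 2.3.** The function $t\mapsto B_t(f)$ is continuous and is $O(1/t)$ at infinity. It has a limit at $0$ because $\theta(tq)/t\to q/\varphi_0$ uniformly. By Lemma A.2 it suffices to treat $\ell\in\mathcal G_n$. Fix an integer $\Lambda\ge1$.

*The range $t\le\Lambda$.* Let $G$ be bounded and integrable. In $\bar T(F,G)$, first replace $\bar\Gamma_\tau(x,y)$ by $\bar\Gamma_s(x,y)$ with the constant intensity $s=\tau(x)$. Then replace $G(\ell y)$ by $G(\ell x)$. The first error is controlled by (A3). The second is controlled by $|\bar\Gamma_s(x,y)|\le Cse^{-a|x-y|}$, which is (A3) with $\tau'=0$. We obtain
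$$\Big|\bar T(F,G)-\int FG\,\theta(tq)\Big|\le Ct\|F\|_\infty\int e^{-a|u|}\Big(\|G\|_\infty\|q(\cdot+\ell u)-q\|_1+\|G(\cdot+\ell u)-G\|_1\Big)\mathrm du .$$
Here $\ell\le(\Lambda/n)^{1/d}\to0$, and translation is continuous in $L^1$. With (A6) and Lemma A.3, this shows that for smooth $f$ and $h$
$$\begin{aligned}\langle f,h\rangle_X&=\textstyle\int fh\,\theta(tq)+o(t),\\ \langle f,k_\nu\rangle_X&=\textstyle\int f\rho\,\theta(tq)+o(t),\\ \langle k_\nu,k_\nu\rangle_X&=\textstyle\int\rho^2\,\theta(tq)+o(t).\end{aligned} \tag{A10}$$
Each remainder, divided by $t$, tends to zero almost surely as $n\to\infty$, uniformly in this range.

On $D$, the ratio $\theta(tq)/t$ lies between positive constants depending on $\Lambda$. The normal equations for $p^f$, divided by $t$, therefore show that $p^f-\Pi_tf\to0$ uniformly. Eqn. (A9) with $p=0$ now gives $\mu_{n,\ell}(f)-I(f)=B_t(f)+o(1)$.

*The range $t\ge\Lambda$.* We have $\langle h,h\rangle_X=\min\{\|v\|_\ell^2:v_X=h_X\}$, which is non-decreasing in $\ell$. Apply (A10) at $t=1$. For large $n$ and all $t\ge1$, it follows that
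$$\|p^f\|_{L^2(D)}^2\le C\langle p^f,p^f\rangle_X\le C\langle f,f\rangle_X\le C. \tag{A11}$$
Hence $\|f-p^f\|_\ell\le C$, with $C$ independent of $\Lambda$.

For $p=0$, the right side of (A9) is the error of standard BC on $f-p^f$. It is thus at most $C\sigma_{\rm BC}(\ell)$ in absolute value, where
$$\sigma_{\rm BC}(\ell)^2=\min_w\|\nu-w\|_{\ell,*}^2=I(k_\nu)-\langle k_\nu,k_\nu\rangle_X .$$
This quantity is non-increasing in $\ell$. By (A10), its value at $t=\Lambda$ tends to $\int\rho^2(1-\theta(\Lambda q))\le C/\Lambda$.

The limit superior of the maximum over the grid is therefore at most $C\Lambda^{-1/2}$. Let $\Lambda\to\infty$. ∎

**Proof of Theorem 2.4.** The projection $\Pi_t$ is self-adjoint, so
$$B_t(f)=-\int_Df\cdot(\mathrm{Id}-\Pi_t)\big[\rho\,\psi(tq)\big]\;\theta(tq)\,\mathrm dx .$$
Smooth functions are dense in $L^2(D)$. By Thm. 2.3, each of (a) and (b) is therefore equivalent to
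$$\rho\,\psi(tq)\in\pi\quad\text{for every }t>0, \tag{A12}$$
up to null sets. Clearly (c) implies (A12).

For the converse, we first show that the functions $t\mapsto\psi(ts_j)$ are linearly independent for distinct $s_1,\dots,s_m>0$. It suffices to prove this for $t\mapsto g(ts_j)$. By Prop. 2.2, the derivative of $u\mapsto g(e^u)$ is integrable with non-zero integral, so its Fourier transform does not vanish near the origin. If $\sum_jb_j\,g(e^us_j)\equiv0$, differentiating and transforming gives $\sum_jb_je^{\mathrm i\xi\log s_j}=0$ for small $\xi$. Hence every $b_j$ is zero. Equivalently, the vectors $(\psi(ts_j))_{j\le m}$, $t>0$, span $\mathbb R^m$.

Now assume (A12), and let $S\subset(0,\infty)$ be the essential range of $q$ on $D$. The linear map $h\mapsto\rho\,h(q)$ is injective from $C(S)$ to $L^\infty(D)$. So the functions $\psi(t\,\cdot)|_S$ span a space of dimension at most $Q$. By the previous paragraph, $S$ has at most $Q$ points and these functions span all of $C(S)$.

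Thus, for $s\in S$, the function $\rho1_{\{q=s\}}$ agrees almost everywhere with a non-zero element of $\pi$. That element is continuous and takes its values in $\{0\}\cup[\inf_D\rho,\infty)$. Since $D$ is connected, it never vanishes. Hence $q=s$ almost everywhere on $D$, and $\rho\in\pi$. ∎

### A.4 The Boundary Layer

Assume the hypotheses of Thm. 2.6 and write $\psi=\psi(t)$. Recall that $t\psi\le\varphi_0$. For a Borel set $U$, define
$$e_U(x)=\int\bar\Gamma_{t1_U}(x,y)\big(1_U(y)+\psi\big)\mathrm dy-(\varphi*1_U)(x).$$
Then $e_\emptyset=0$. Also $e_{\mathbb R^d}=0$, because $(1+\psi)\theta(t)=1$. Put $\omega=(1+t)^{-2/5}$.

**Lemma A.4.** *Let each of $U,U'$ be $\emptyset$, $\mathbb R^d$, a coordinate half-space or an axis-parallel cube of side at least $1$. If they agree on the open ball of radius $r\ge0$ about $x$, then*
$$|e_U(x)-e_{U'}(x)|\le C\omega e^{-ar}.$$

*Proof.* By (A1) and (A3), the difference is at most $C((1+\psi)t+1)e^{-ar}\le C(1+t)e^{-ar}$. This settles the case $t\le1$.

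For $t\ge1$, write
$$e_U(x)=-\mathbb E\int_Uc_{\eta_t\cap U}(x,y)\,\mathrm dy+\psi\int\bar\Gamma_{t1_U}(x,y)\,\mathrm dy .$$
The last term is $O(1/t)$. Partition $U$ into cubes $J$ with side in $[1,2]$. By Cauchy–Schwarz, (A8) and (A1), each cube contributes at most
$$C\min\big(t^{-1/2},e^{-a\operatorname{dist}(x,J)}\big)\le Ct^{-9/20}e^{-a\operatorname{dist}(x,J)/10}.$$
Hence $|e_U|+|e_{U'}|\le Ct^{-9/20}$. Take the geometric mean of this bound and the first one, with weights $28/29$ and $1/29$. ∎

For the half-space $W=\{x_1\ge0\}$, the function $e_W$ depends only on $x_1$. Denote it by $e(x_1)$. Lemma A.4 gives $|e(s)|\le C\omega e^{-a|s|}$. Define
$$b(t)=\int_{\mathbb R}e(s)\,\mathrm ds,\qquad\beta(t)=t^{1/d}b(t).$$
By (A3) and dominated convergence, $\beta$ is continuous. Since $d\ge3$, we have $|\beta(t)|\le Ct^{1/d}\omega\to0$ as $t\to\infty$.

**Lemma A.5.** *As $t\to0$, $b(t)=-\kappa t+O(t^2\log(1/t))$.*

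*Proof.* Put $\chi=\varphi/(\varphi_0+\varphi)$. For one and two nodes,
$$\int\Gamma_{\{z\}}(x,y)\,\mathrm dy=\frac{\varphi(x-z)}{\varphi_0},\qquad\int\Gamma_{\{z,z'\}}(x,y)\,\mathrm dy=\frac{\varphi(x-z)+\varphi(x-z')}{\varphi_0+\varphi(z-z')}.$$
Taylor's theorem, with (A4) and (A2), gives uniformly in $x$ and $U$
$$\begin{aligned}\int\bar\Gamma_{t1_U}(x,y)\,\mathrm dy&=\frac t{\varphi_0}\,\varphi*\big[1_U(1-t\,\chi*1_U)\big](x)+O(t^3),\\ \int_{U^c}\bar\Gamma_{t1_U}(x,y)\,\mathrm dy&=\frac t{\varphi_0}\,\varphi*\big[1_U\,(\varphi*1_{U^c})\big](x)+O(t^2).\end{aligned}$$
Taking $U=\mathbb R^d$ in the first line gives $1/\theta(t)=(\varphi_0/t)\big(1+t\int\chi+O(t^2)\big)$. Since $1_U+\psi=1/\theta(t)-1_{U^c}$, it follows that
$$e_U=-t\,\varphi*\big[1_U\,(\zeta*1_{U^c})\big]+O(t^2),\qquad\zeta=\frac\varphi{\varphi_0}-\chi=\frac{\varphi^2}{\varphi_0(\varphi_0+\varphi)}.$$

For $U=W$, the leading term decays exponentially in $|x_1|$, and its integral over $x_1$ is $-t\int\max(y_1,0)\,\zeta(y)\,\mathrm dy=-\kappa t$. Use this expansion for $|x_1|\le C\log(1/t)$, and the bound $|e(s)|\le Ce^{-a|s|}$ elsewhere. ∎

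**Proof of Theorem 2.6.** Define the linear functional
$$L(f)=\langle f,k_\nu+\psi\rangle_X-I(f).$$
By (A6), $L(f)=T_{X/\ell}(F,1_D)+\psi\,T_{X/\ell}(F,1)-\int F\cdot(\varphi_\ell*1_D)$. Apply the second assertion of Lemma A.3 to the first term and the first assertion to the second term, with $\varepsilon<1/6$. As $t\psi\le\varphi_0$, we obtain almost surely and uniformly on $\mathcal G_n$
$$L(f)=\ell^d\int F(\ell x)\,e_U(x)\,\mathrm dx+o(n^{-1/d}),\qquad U=[0,1/\ell]^d. \tag{A13}$$

For a face $A$ of $U$, let $W_A\supset U$ be the half-space bounded by the hyperplane of $A$. Let $\Sigma_A$ be the set of points whose orthogonal projection onto that hyperplane lies in $A$. Let $R$ be the union of the $(d-2)$-dimensional faces. We claim that
$$\Big|e_U(x)-\sum_A1_{\Sigma_A}(x)\,e_{W_A}(x)\Big|\le C\omega e^{-a\operatorname{dist}(x,R)}. \tag{A14}$$

Consider the open ball about $x$ of radius $r=\operatorname{dist}(x,R)/4$. A point of one face that is within $2r$ of another face is within $2r$ of $R$. So the ball meets at most one face.

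- If it meets $A$, then $x\in\Sigma_A$ and $U$ agrees with $W_A$ on the ball.
- If it meets no face, then $U$ agrees with $\emptyset$ or $\mathbb R^d$ on the ball.
- If it misses a face $A$ with $x\in\Sigma_A$, then $W_A$ agrees with $\emptyset$ or $\mathbb R^d$ on the ball.

Lemma A.4 now proves (A14).

The right side of (A14) has integral $O(\omega\ell^{2-d})$. By the symmetries of $\varphi$, every face has the same profile $e$. For $y$ on a face of $D$ with inward normal $v$, we have $F(y+\ell sv)=f(y)+O(\ell|s|+\ell^2)$. Inserting these facts into (A13) gives
$$L(f)=\ell\,b(t)\int_{\partial D}f\,\mathrm dS+O(\ell^2\omega)+o(n^{-1/d}).$$
Here $n^{1/d}\ell^2\omega=\ell\,t^{1/d}\omega$ tends to zero uniformly, because $\ell\to0$ for bounded $t$ and $t^{1/d}\omega\to0$ as $t\to\infty$.

The constant $\psi$ belongs to $\pi$, so (A9) gives $\mu_{n,\ell}(f)-I(f)=L(f-p^f)$. By the proof of Thm. 2.3, including (A11), $p^f$ is eventually bounded uniformly on $\mathcal G_n$. Applying the expansion of $L$ to $f$ and to a basis of $\pi$ therefore yields
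$$n^{1/d}\big(\mu_{n,\ell}(f)-I(f)\big)=\beta(t)\int_{\partial D}(f-p^f)\,\mathrm dS+o(1).$$
For $t\le\Lambda$ we have $p^f\to\Pi_tf=\Pi f$ uniformly, while $\sup_{t>\Lambda}|\beta(t)|\to0$ as $\Lambda\to\infty$. So $p^f$ may be replaced by $\Pi f$.

Lemma A.5 gives the behaviour of $\beta$ at zero, and hence $\beta_*>0$. Lemma A.2, with $b_n=n^{1/d}$, extends the convergence from $\mathcal G_n$ to $(0,1]$. The last assertion follows because $t$ ranges over $(0,n]$. ∎

### A.5 Results on Uncertainty Quantification

**Proof of Corollary 3.1.** Adding $(t/n)^{1/d}$ to the grid affects none of the arguments above, so (A10) holds at this length-scale. By Pythagoras,
$$\sigma_{n,\ell}^2=\sigma_{\rm BC}^2+\langle p_*,p_*\rangle_X,\qquad\sigma_{\rm BC}^2\le\|\rho\|_2^2 .$$
Exactness on $p_*$ and (A10) give, for large $n$ and with constants depending on $t$,
$$\langle p_*,p_*\rangle_X=I(p_*)-\langle p_*,k_\nu\rangle_X\le C\|p_*\|_{L^2(D)}\le C\langle p_*,p_*\rangle_X^{1/2}.$$
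Thus $\sigma_{n,\ell}$ is bounded. Also $\langle f,f\rangle_X\le\|f\|_\ell^2\le C$, so $\varsigma_n=O(n^{-1/2})$.

Under either hypothesis, Thm. 2.3 or Thm. 2.6 shows that $n^{1/2}|\mu_{n,\ell}(f)-I(f)|\to\infty$. The Student quantiles of a fixed level are bounded in $n$, and the claim follows. ∎

## References

[1] F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne, and D. Sejdinovic. Probabilistic integration: A role in statistical computation? *Statistical Science*, 34(1):1–22, 2019.

[2] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

[3] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[4] T. Karvonen, C. J. Oates, and S. Särkkä. A Bayes–Sard cubature method. *arXiv:1804.03016*, 2018.

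[5] T. Karvonen, S. Särkkä, and C. J. Oates. Symmetry exploits for Bayesian cubature methods. *arXiv:1809.10227*, 2018.

[6] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[7] T. Leinster and S. Willerton. On the asymptotic magnitude of subsets of Euclidean space. *Geometriae Dedicata*, 164:287–310, 2013.

[8] M. Mahsereci and T. Karvonen. Bayesian quadrature. *arXiv:2602.16218*, 2026.

[9] W. Mu, S. Xiong, and Y. Shen. Training-point consistency of kernel ridge regression with varying correlation scales. *arXiv:2611.18095*, 2026.

[10] A. O'Hagan. Bayes–Hermite quadrature. *Journal of Statistical Planning and Inference*, 29(3):245–260, 1991.

[11] M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13(1):277–303, 2003.

[12] D. Sanz-Alonso. Non-asymptotic analysis of Matérn regression: The roles of target and kernel lengthscales. *arXiv:2608.22553*, 2026.

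[13] F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling & Simulation*, 19(2):688–730, 2021.

[14] A. L. Teckentrup. Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, 8(4):1310–1337, 2020.

[15] G. Wynne, F.-X. Briol, and M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *Journal of Machine Learning Research*, 22(123):1–40, 2021.
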